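# Upper and lower bounds for the distance between distributions of runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takahashi introduced a family of run statistics indexed by increasing sequences of lengths $m_1<m_2<\cdots$. He bounded the change in the probability function when the sequence is truncated. We determine the exact order of this change for i.i.d. binary trials, for all parameters and sample sizes, up to constants that depend only on the probability $p$ of a zero. Its supremum over the sample size has order $p^{m_{d+1}-m_1}$ when $d$ parameters are kept. We then compare any two members of the family with the same $m_1$. The same order formula holds for all such pairs if and only if $p<1/2$. If $m_1>p/(1-p)$, we prove a lower bound that loses at most a power of the sample size $n$, with an exponent depending only on $p$. Conversely, if $p^{2k}\ge 1/2$, we construct two different statistics whose probability functions differ by $O(n^{-k/2})$. For pairs with $m_1\ge 8/(1-p)$, the optimal exponent has order $1/(1-p)$ as $p\to1$, up to a logarithmic factor. This factor is absent when corresponding parameters differ by at most a fixed amount.

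Mathematics Subject Classification: 60C05, 62E17, 30B10

## 1 Introduction

We compare the distributions that result from different ways of counting runs. Let $X_1,X_2,\ldots$ be i.i.d. with $P(X_j=0)=p\in(0,1)$ and $P(X_j=1)=q=1-p$. The standard counts of runs of zeros in $X_1\cdots X_n$ include the following [2, 10, 12]:

(i) $G_{n,l}$, which counts the maximal runs of length at least $l$;

(ii) $N_{n,l}$, which counts disjoint copies of $0^l$;

(iii) $M_{n,l}$, which counts all copies of $0^l$;

(iv) $N_{n,l,\mu}$, in which consecutive copies may share $\mu$ letters [1].

Takahashi [14] placed these in one family and gave an explicit formula for its probabilities. For positive integers $\mathbf m=(m_1<m_2<\cdots)$, his statistic equals
$$D_{n,\mathbf m}=\sum_j G_{n,m_j}.$$
A single parameter gives (i), and arithmetic progressions give (ii)–(iv). Parameters larger than $n$ have no effect, so we allow infinite sequences. We pad finite sequences with $\infty$.

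Let $\mathbf m\ne\mathbf m'$. **Throughout the paper we assume that $m_1=m_1'$.** Let $d\ge1$ be the length of the common initial part, and name the sequences so that $m:=m_{d+1}<m'_{d+1}$. The two statistics coincide for $n<m$. For $n\ge m$, put
$$N:=n-m+1,\qquad \delta:=Np^{m},\qquad \lambda:=1+Np^{m_1},$$
$$\operatorname{dist}:=\sup_t\,|P(D_{n,\mathbf m}=t)-P(D_{n,\mathbf m'}=t)|.$$
We call the pair a *truncation* if $\mathbf m'=(m_1,\ldots,m_d)$. Proposition 5.1 of [14] states that
$$\operatorname{dist}\le 2\delta\quad\text{for truncations.}\tag{1}$$
This bound grows linearly in $n$, and [14] gives no lower bound.

Factors that decrease with the mean are familiar from Poisson and compound Poisson approximation, including approximation of runs [3, 6, 9]. Lower bounds for such approximations are studied in [7, 8]. These works compare a statistic with an approximating law. We know of no earlier two-sided estimate for the distance between members of Takahashi's family.

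In this paper we prove that every pair satisfies
$$\operatorname{dist}\le C\min\{\delta\lambda^{-1},\lambda^{-1/2}\},\tag{2}$$
and we study the integers $\kappa\ge0$ for which
$$\operatorname{dist}\ge c\min\{\delta\lambda^{-1-\kappa/2},\lambda^{-1/2}\}.\tag{3}$$
Here $c$ and $C$ depend only on $p$. For truncations, (3) holds with $\kappa=0$. Thus (2) is the best possible improvement of (1), up to a constant.

For general pairs the answer depends on $p$. The least $\kappa$ is $0$ if $p<1/2$. It is $1$ if $p=1/2$ and $m_1\ge2$. It is finite for every $p$ if $m_1>p/q$, and it tends to infinity as $p\to1$.

The exponent is governed by multiple zeros of power series with coefficients $0,\pm1$, a subject studied in [4, 5, 13]. Our examples use an existence theorem of Shmerkin and Solomyak [13]. Our explicit bound on $\kappa$ adapts the use of Jensen's formula in work on Littlewood-type problems, cf. [5]. The renewal decomposition, the analysis of a dominant pole, and Fourier test functions are standard tools [7, 10, 11].

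The paper is arranged as follows. In Section 2, Theorem 2.3, we prove (2). In Section 3 we derive local formulae for the difference of two generating functions. In Section 4, Theorem 4.3, we prove the lower bounds. In Section 5, Theorems 5.3 and 5.4, we construct close pairs and estimate the optimal exponent.

## 2 Upper bound for the distance of distributions

Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $p$. A prime always refers to $\mathbf m'$ and never denotes a derivative. We write $y=pz$ and set $y^\infty=0$. The coefficient of $z^a$ in a series $A$ is written $[z^a]A$.

Let $f(r):=|\{j: m_j\le r\}|$, so that a maximal run of length $r$ contributes $f(r)$ to $D_{n,\mathbf m}$. Let
$$\varphi_n(u):=E\,u^{D_{n,\mathbf m}},\qquad R(z):=\sum_{r\ge0}u^{f(r)}y^r,\qquad U(z)=\sum_{a\ge0}U_az^a:=\frac1{1-qzR(z)}.$$
Cutting a word at its ones gives $\sum_n\varphi_nz^n=RU$. Since $U=1+qzRU$, we have $U_0=1$ and $U_{a+1}=q\varphi_a$. We also have
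$$(1-y)R=1+W,\qquad W(z):=(u-1)\sum_{j\ge1}u^{j-1}y^{m_j}.\tag{4}$$

For $j\ge0$, let $a_j:=m_{d+1+j}-m$ and $b_j:=m'_{d+1+j}-m$. Then $a_0=0<b_0$ and $a_j,b_j\ge j$. Define
$$\Psi(u,y):=\sum_{j\ge0}u^j\,\frac{y^{a_j}-y^{b_j}}{1-y}.\tag{5}$$

**Lemma 2.1.** *For $n\ge m$,*
$$\varphi_n-\varphi_n'=p^m(u-1)u^d\,[z^{N-1}]\,\Psi(u,pz)U(z)U'(z).$$

Proof) The definitions give $RU-R'U'=(R-R')UU'$. By (4),
$$R-R'=(u-1)u^dy^m\Psi(u,y).\tag{6}$$
Take the coefficient of $z^n$. ∎

**Lemma 2.2.** *Let $u=e^{i\theta}$ with $|\theta|\le\pi$, and let $s:=cp^{m_1}\theta^2$. If $c$ is sufficiently small, then $pe^s\le\sqrt p$ and*
$$|U_a|+|\varphi_a|\le Ce^{-sa}\quad\text{for all }a\ge0.$$

Proof) We have
$$(1+qz)(1-qzR)=1-\sum_{r\ge1}v_rz^{r+1},\qquad v_r:=qp^{r-1}\bigl(pu^{f(r)}+qu^{f(r-1)}\bigr).$$
Hence $U_0=1$, $U_1=q$, and $U_a=\sum_{r=1}^{a-1}v_rU_{a-r-1}$ for $a\ge2$. For every $r$ we have $|v_r|\le qp^{r-1}$. For $r=m_1$,
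$$|v_{m_1}|=qp^{m_1-1}|pu+q|\le qp^{m_1-1}\bigl(1-2pq\sin^2(\theta/2)\bigr).$$
Provided that $pe^s\le\sqrt p$, it follows that
$$\sum_r|v_r|e^{s(r+1)}\le 1-2q^2p^{m_1}\sin^2(\theta/2)+Cs.$$
The right side is at most $1$ for small $c$. By induction, $|U_a|e^{sa}\le\max\{1,qe^s\}$. Finally, $\varphi_a=U_{a+1}/q$. ∎

**Theorem 2.3.** *For every pair with $m_1=m_1'$ and every $n\ge m$,*
$$\operatorname{dist}\le C\min\{\delta\lambda^{-1},\lambda^{-1/2}\}.$$

Proof) Let $u=e^{i\theta}$. The coefficient of $y^r$ in $\Psi$ has modulus at most $r+1$. By Lemmas 2.1 and 2.2,
$$|\varphi_n-\varphi_n'|\le Cp^m|\theta|\sum_{r<N}(r+1)p^rNe^{-s(N-1-r)}\le C\delta|\theta|e^{-c\lambda\theta^2}.\tag{7}$$
Since $n\ge N$, Lemma 2.2 also gives $|\varphi_n|+|\varphi'_n|\le Ce^{-c\lambda\theta^2}$. Insert each of these bounds into
$$\operatorname{dist}\le\frac1{2\pi}\int_{-\pi}^{\pi}|\varphi_n(e^{i\theta})-\varphi_n'(e^{i\theta})|\,d\theta.\tag{8}$$
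This proves the theorem. ∎

## 3 Local formulae for generating functions

Let $\rho:=p^{-1/2}$ and $\Omega:=\{u\in\mathbb C:|u-1|<\varepsilon\}$, where $0<\varepsilon<\min\{1/2,\,p^{-1/4}-1\}$. We decrease $\varepsilon$ finitely many times in this section, always in terms of $p$ alone.

For $u\in\Omega$ and $|z|\le\rho$, we have $|y|\le p^{1/2}$ and $|uy|\le p^{1/4}$. Therefore
$$|W|\le C|u-1||y|^{m_1}\quad\text{and}\quad|\Psi|\le C,\tag{9}$$
with $C$ independent of $\varepsilon$. Put
$$Q(z):=(1-y)(1-qzR)=1-z-qzW,\qquad \nu:=q\sum_jp^{m_j}.$$

**Lemma 3.1.** *For $u\in\Omega$, the function $Q$ has exactly one zero $\zeta=\zeta(u)$ in $|z|<\rho$. It is analytic in $u$, and the following hold.*

1. *$|\zeta-1|\le Cp^{m_1}|u-1|$, $|\zeta|\le\sqrt\rho$, and $\frac{d\zeta}{du}(1)=-\nu$.*
2. *$Q(z)=(1-z/\zeta)B(z)$ with $|B(z)-1|\le1/2$ for $|z|\le\rho$.*
3. *$|\varphi_n\zeta^n-1|\le1/2$ for all $n\ge0$.*
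4. *$\log\zeta(e^{i\theta})=-i\nu\theta+O(p^{m_1}|\theta|^2)$ for $|\theta|\le\varepsilon/4$.*
5. *$E\,D_{n,\mathbf m}=n\nu+O(1)$ and $\operatorname{Var}D_{n,\mathbf m}\le C(1+np^{m_1})$.*

Proof) By (9), for small $\varepsilon$ we have $|qzW|<|1-z|$ on $|z|=\rho$. Rouché's theorem gives a unique zero. It is simple, and hence analytic in $u$.

The equation $1-\zeta=q\zeta W(\zeta)$ and (9) give $|\zeta-1|\le C|u-1|p^{m_1/2}$. Thus $|\zeta|^{m_1}\le C$, and a second application of (9) gives the first bound in part 1. The second bound holds for small $\varepsilon$. Differentiating the equation at $u=1$ gives the derivative.

On $|z|=\rho$ we have $B=Q/(1-z/\zeta)=1+O(|u-1|)$. The maximum principle extends this to the disc, which proves part 2.

By (4), $\sum_n\varphi_nz^n=A(z)/(1-z/\zeta)$, where $A:=(1+W)/B=1+O(|u-1|)$ on $|z|\le\rho$. Cauchy's estimate and $|\zeta|\le\sqrt\rho$ give
$$\varphi_n\zeta^n=\sum_{a\le n}\zeta^a\,[z^a]A=1+O(|u-1|).$$
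This proves part 3.

Finally, $\log\zeta=O(p^{m_1})$ and $\log\varphi_n+n\log\zeta=O(1)$ are analytic on $\Omega$. Cauchy's estimate in the variable $\theta$ gives parts 4 and 5. ∎

For $u\in\Omega$ and $|z|\le\rho$, define
$$\Phi(u):=\Psi(u,p\zeta(u)),\qquad F(z):=\frac{(1-pz)^2\Psi(u,pz)}{B(z)B'(z)},\qquad F_1(z):=\frac{F(z)-F(\zeta)}{1-z/\zeta}.$$
These functions are analytic and bounded by $C$. For $F_1$, the bound follows from the maximum principle.

Subtracting the two approximations in part 3 of Lemma 3.1 would lose the small factor $p^m$. The next lemma retains this factor in the error terms.

**Lemma 3.2.** *For $u\in\Omega$ and $n\ge m$, the following hold.*

1. *There is an analytic function $\omega=F_1(\zeta')+O(\rho^{-N/2})$ such that*
$$\varphi_n-\varphi'_n=p^m(u-1)u^d(\zeta')^{1-N}\Bigl(F(\zeta)\sum_{a=0}^{N-1}(\zeta'/\zeta)^a+\omega\Bigr).\tag{10}$$
2. *There are analytic functions $L,\Theta,\Gamma$ such that*
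$$\varphi_n-\varphi'_n=\delta(u-1)u^d(\zeta')^{1-N}\bigl(1+O(|u-1|)\bigr)\frac{e^L-1}{L}\,\Theta,\tag{11}$$
$$L=N\log(\zeta'/\zeta)+O(|u-1|),\qquad\Theta=\Gamma\Phi+O(1/N),\qquad c\le|\Gamma|\le C.$$

Proof) Since $U=(1-pz)/Q$, we have
$$\Psi UU'=\frac{F(\zeta)}{(1-z/\zeta)(1-z/\zeta')}+\frac{F_1(z)}{1-z/\zeta'}.$$
Lemma 2.1 gives (10) with $\omega:=\sum_{a<N}(\zeta')^a[z^a]F_1$. The omitted terms of this series sum to $O(\rho^{-N/2})$ by Cauchy's estimate. In particular, $|\omega|\le C$.

Proof of part 2. Since $q\zeta R(\zeta)=1$, equation (6) gives
$$(1-\zeta/\zeta')B'(\zeta)=Q'(\zeta)=(1-p\zeta)\,q\zeta\,(u-1)u^d(p\zeta)^m\Phi.$$
Hence $x:=\zeta'/\zeta-1$ satisfies
$$x=\tau F(\zeta),\qquad\tau:=\frac{q\zeta'B(\zeta)(u-1)u^d(p\zeta)^m}{1-p\zeta}.$$
As $d\le m$, we have $|u^d(p\zeta)^m|\le1$, and so $\tau=O(|u-1|)$. Decrease $\varepsilon$ so that $|x|\le1/2$ and $|\tau\omega|\le1/2$.

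Let $\ell(x):=x^{-1}\log(1+x)$ with $\ell(0)=1$. Then $|\ell(x)-1|\le1/2$ for $|x|\le1/2$. Set
$$\Theta:=F(\zeta)\ell(x)+\frac{\omega}{N}\,\ell(-\tau\omega),\qquad L:=N\tau\Theta=N\log(1+x)-\log(1-\tau\omega).$$
For $u\ne1$, the last factor in (10) equals
$$\frac{(1+x)^N-(1-\tau\omega)}{\tau}=N(1-\tau\omega)\frac{e^L-1}{L}\,\Theta.$$
For $u=1$, both sides of (11) vanish. This proves part 2 with $\Gamma:=\ell(x)(1-p\zeta)^2/(B(\zeta)B'(\zeta))$. ∎

## 4 Lower bounds for the distance of distributions

We first reduce (3) to a statement about the zero of $\Phi$ at $u=1$. We write $\Phi^{(l)}$ for the $l$-th derivative.

**Lemma 4.1.** *Assume that $\max_{0\le l\le\kappa}|\Phi^{(l)}(1)|\ge c_0>0$. Then (3) holds for all $n\ge m$, with a constant depending only on $p$, $\kappa$ and $c_0$.*

Proof) In this proof the constants may also depend on $\kappa$ and $c_0$.

By Lemma 3.2, $\Phi=\Theta/\Gamma+O(1/N)$ on $\Omega$. Cauchy's estimate and the Leibniz rule give
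$$c_0\le C\max_{l\le\kappa}|\Theta^{(l)}(1)|+C/N.$$
The substitution $u=e^{i\theta}$ acts on Taylor coefficients of order at most $\kappa$ by a fixed invertible linear map. Hence there is a constant $N_0$ such that, for $N>N_0$ and $|\theta|\le\varepsilon/4$,
$$\Theta(e^{i\theta})=\sum_{l=0}^{\kappa}\gamma_l\theta^l+O(|\theta|^{\kappa+1}),\qquad\max_l|\gamma_l|\ge c.\tag{12}$$

*Case 1: $N\le N_0$.* At $u=0$, the series $\Psi,U,U'$ have nonnegative coefficients and constant term $1$. Moreover, $U_a\ge q^a$ there. By Lemma 2.1, the coefficient of $u^d$ in $\varphi_n-\varphi_n'$ has modulus at least $p^mq^{N-1}$. Thus $\operatorname{dist}\ge c\delta$.

*Case 2: $N|\nu-\nu'|\ge K\sqrt\lambda$,* where $K\ge1$ is a constant chosen below. Since $|\nu-\nu'|\le q\sum_{r\ge m}p^r=p^m$, we have $N\ge p^{-m}\ge cm$. Therefore $n\le CN$.

By part 5 of Lemma 3.1, both variances are at most $C_1\lambda$, and the means differ by at least $(K-C_2)\sqrt\lambda$. Here $C_1$ and $C_2$ do not depend on $K$. Fix $K>C_2+4\sqrt{C_1}$.

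Consider the interval with centre $E\,D_{n,\mathbf m}$ and radius $2\sqrt{C_1\lambda}$. By Chebyshev's inequality, it has probability at least $3/4$ for the first statistic and at most $1/4$ for the second. It contains $O(\sqrt\lambda)$ integers. Thus $\operatorname{dist}\ge c\lambda^{-1/2}$.

*Case 3: $N>N_0$ and $N|\nu-\nu'|<K\sqrt\lambda$.* Let $\theta_0:=\eta\lambda^{-1/2}$, where $\eta\le\varepsilon/4$ is a small constant. Let $u=e^{i\theta_0v}$ with $-1\le v\le1$. By part 4 of Lemma 3.1,
$$L=O(\eta)\quad\text{and}\quad u^d(\zeta')^{1-N}=e^{it_0\theta_0v}(1+O(\eta)),\qquad t_0:=d+(N-1)\nu'.$$
Let $\Pi(v):=\sum_{l\le\kappa}\gamma_l\theta_0^lv^l$, and let $\|\Pi\|$ be the largest modulus of its coefficients. By (12), $\|\Pi\|\ge c\theta_0^\kappa$ and $\Theta(u)=\Pi(v)+O(\eta\|\Pi\|)$. Equation (11) becomes
$$e^{-it_0\theta_0v}(\varphi_n-\varphi'_n)(u)=\delta\theta_0\bigl(iv\Pi(v)+O(\eta\|\Pi\|)\bigr).\tag{13}$$

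Multiply (13) by $\chi(v):=v(1-v^2)^2\,\overline{\Pi(v)}/\|\Pi\|$ and integrate over $[-1,1]$. Call the result $I$. All norms on polynomials of degree at most $\kappa$ are equivalent, so
$$\int_{-1}^1v^2(1-v^2)^2|\Pi(v)|^2\,dv\ge c\|\Pi\|^2.$$
For a sufficiently small fixed $\eta$, it follows that
$$|I|\ge c\delta\theta_0\|\Pi\|\ge c\delta\theta_0^{\kappa+1}.$$

On the other hand, let $\hat\chi(\xi):=\int_{-1}^1e^{i\xi v}\chi(v)\,dv$. The polynomial $\chi$ has bounded coefficients and vanishes to order at least two at $\pm1$. Two integrations by parts give $|\hat\chi(\xi)|\le C/(1+\xi^2)$. Expanding $\varphi_n-\varphi_n'$ in powers of $u$, we obtain
$$|I|\le\operatorname{dist}\cdot\sum_{t\in\mathbb Z}|\hat\chi(\theta_0(t-t_0))|\le C\theta_0^{-1}\operatorname{dist}.$$
Hence $\operatorname{dist}\ge c\delta\theta_0^{\kappa+2}\ge c\delta\lambda^{-1-\kappa/2}$. ∎

The root $\zeta$ depends only on $\mathbf m$, and $\Psi$ depends only on $\mathbf a=(a_j)$ and $\mathbf b=(b_j)$. To obtain uniform bounds, we let these sequences vary independently.

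A *triple* $(\mathbf m,\mathbf a,\mathbf b)$ consists of three strictly increasing sequences of integers with $m_1\ge1$ and $a_0=0<b_0$. Finite sequences are padded with $\infty$, and $\mathbf m$ or $\mathbf b$ may be empty. Every triple defines a function $\Phi(u)=\Psi(u,p\zeta(u))$ on $\Omega$. For empty $\mathbf m$ we have $W=0$ and $\zeta=1$.

**Lemma 4.2.** *For a triple, let $k\in\{0,1,\ldots,\infty\}$ be the order of vanishing of $\Phi$ at $u=1$.*

1. *If $p=1/2$ and $m_1\ge2$, then $k\le1$.*
2. *If $m_1>p/q$, then $k<\infty$.*
3. *Let $1\le g\le\infty$ and $g_*:=\min\{g,1/q\}$. If $m_1\ge8/q$, and $a_j\le b_j+g$ and $b_j\le a_j+g$ for all $j$, then $k\le9q^{-1}\log(12g_*)$.*

Proof) For part 1, assume that $\Phi(1)=0$, that is, $\sum_j2^{-a_j}=\sum_j2^{-b_j}$. The left side is at least $1$ and the right side is at most $1$. Thus $\mathbf a=(0)$ and $\mathbf b=(1,2,3,\ldots)$, and
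$$\Psi(u,y)=\frac{1-(1+u)y}{(1-y)(1-uy)}.\tag{14}$$
Along $y=\zeta(u)/2$, the numerator has derivative $\nu-1/2$ at $u=1$. This is nonzero because $m_1\ge2$ implies $\nu\le1/4$.

Proof of part 2. The equation $qzR=1$ can be written as
$$\sum_{r\ge0}u^{f(r)}y^{r+1}=p/q.$$
Its left side is analytic where $|y|<1$ and $|uy|<1$. For $u\in[0,1]$ and $y\in[0,1)$, it vanishes at $y=0$, has $y$-derivative at least $1$, and is at least $\sum_{r=1}^{m_1}y^r$. Since $m_1>p/q$, the equation has a unique solution $y(u)\in(0,1)$.

By the implicit function theorem, $y(u)$ is analytic near $[0,1]$ and equals $p\zeta(u)$ near $1$. Thus $\Phi$ continues analytically along $[0,1]$. Its value at $0$ is $\sum_{r<b_0}y(0)^r\ge1$, so it is not identically zero.

Proof of part 3. Let $\sigma:=1+q/4$, and suppose that $|u|\le\sigma$ and $|z-1|\le q/2$. Then
$$|y|\le1-q/2,\qquad\sigma|y|\le1-q/4,\qquad|1-y|\le3q/2.$$
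By (4), $W=-y^{m_1}+(1-y)\sum_{r\ge m_1}u^{f(r)}y^r$. Since $f(r)\le r-m_1+1$ for $r\ge m_1$,
$$|W|\le|y|^{m_1}\Bigl(1+\frac{3q}{2}\cdot\frac{4\sigma}{q}\Bigr)\le8.5\,e^{-4}<\frac16.$$
Hence $|qzW|<q/4$. By Rouché's theorem, $Q$ has a unique zero in $|z-1|<q/2$. This continues $\zeta$ and $\Phi$ analytically to $|u|<\sigma$. By uniqueness $\zeta(0)$ is real, so $0<p\zeta(0)<1$ and $\Phi(0)\ge1$.

The $j$-th fraction in (5) has modulus at most $|y|^j\min\{g,2/q\}\le2g_*\sigma^{-j}$. Therefore
$$|\Phi(u)|\le\frac{2g_*}{1-|u|/\sigma}.$$
Substitute $u=\sigma w/(2-w)$, where $w=|w|e^{i\alpha}$ and $|w|<1$. Then
$$\frac{|u|}{\sigma}\le\frac1{|2-e^{i\alpha}|}=\bigl(1+8\sin^2(\alpha/2)\bigr)^{-1/2}\le1-\frac23\sin^2(\alpha/2).$$
The last step uses the convexity of $(1+8x)^{-1/2}$ on $[0,1]$. Thus $|\Phi|\le3g_*/\sin^2(\alpha/2)$. The mean of $\log|\sin(\alpha/2)|$ is $-\log2$. So the mean of $\log|\Phi|$ over any circle $|w|=r<1$ is at most $\log(12g_*)$.

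The points $u=0$ and $u=1$ correspond to $w=0$ and $w=(1+q/8)^{-1}$. Jensen's formula, with $r\to1$, gives
$$k\log(1+q/8)\le\log(12g_*).$$
Since $\log(1+q/8)\ge q/9$, we have part 3. ∎

For a pair $\mathbf m,\mathbf m'$, let $g:=\sup_j|m_j-m'_j|\in\{1,2,\ldots,\infty\}$, where $|\infty-\infty|=0$.

**Theorem 4.3 (main theorem).** *Let $\mathbf m\ne\mathbf m'$ and $m_1=m'_1$. For all $n\ge m$,*
$$\operatorname{dist}\ge c\min\{\delta\lambda^{-1-\kappa/2},\lambda^{-1/2}\},$$
*with $c>0$ depending only on $p$, in each of the following cases.*

1. *The pair is a truncation, and $\kappa=0$.*
2. *$p<1/2$, and $\kappa=0$.*
3. *$p=1/2$, $m_1\ge2$, and $\kappa=1$.*
4. *$m_1>p/q$, and $\kappa$ is a sufficiently large integer depending only on $p$.*
5. *$m_1\ge8/q$, and $\kappa=\lfloor9q^{-1}\log(12\min\{g,1/q\})\rfloor$.*

*In cases 1 and 2, the distance therefore has the exact order $\min\{\delta\lambda^{-1},\lambda^{-1/2}\}$.*

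Proof) We have $q\Phi(1)=\sum_jp^{a_j}-\sum_jp^{b_j}$. This is at least $1$ for a truncation, and at least $1-p/q>0$ if $p<1/2$. Parts 1 and 2 follow from Lemma 4.1. Theorem 2.3 then gives the last assertion.

For the other parts, give the set of triples the topology of termwise convergence in $\{0,1,\ldots,\infty\}$. It is compact, and the hypotheses of each part of Lemma 4.2 define a closed subset.

By dominated convergence, $W$ and $\Psi$ depend continuously on the triple, uniformly for $u\in\Omega$ and $|z|\le\rho$. So does $\zeta$. Indeed, for two triples labelled $1$ and $2$, part 2 of Lemma 3.1 gives
$$|1-\zeta_1/\zeta_2|\le2|Q_2(\zeta_1)-Q_1(\zeta_1)|.$$
Hence each $\Phi^{(l)}(1)$ is a continuous function of the triple.

In parts 3 and 5, Lemma 4.2 shows that $\max_{l\le\kappa}|\Phi^{(l)}(1)|$ is positive on the relevant compact set. It therefore has a positive minimum, and Lemma 4.1 applies. In part 5 we need only the sets with $g<1/q$ and the set with $g=\infty$. There are finitely many of these, so $c$ depends only on $p$.

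In part 4, the open sets $\{\Phi^{(l)}(1)\ne0\}$, $l\ge0$, cover the compact set $\{m_1>p/q\}$ by Lemma 4.2. A finite subcover supplies $\kappa$, and the preceding argument applies. ∎

**Proposition 4.4.** *For every truncation,*
$$c\,p^{m_{d+1}-m_1}\le\sup_n\operatorname{dist}\le C\,p^{m_{d+1}-m_1}.$$

Proof) The upper bound follows from Theorem 2.3 and $\delta/\lambda\le p^{m-m_1}$. For the lower bound, take $N=\lceil p^{-m_1}\rceil$ in part 1 of Theorem 4.3. Then $2\le\lambda\le3$ and $\delta\ge p^{m-m_1}$. ∎

Since $m_{d+1}-m_1\ge d$, keeping $d$ parameters causes an error of at most $Cp^d$ at every sample size. Thus the number of parameters needed for a given accuracy does not grow with $n$.

Table 1 compares the bounds with the numerical values reported in [14]. There $n=1000$, $p=1/2$, $m_j=5+j$, and the supremum is taken over $t\le40$.

**Table 1: Truncation errors and their bounds**

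| $d$ | 1 | 3 | 5 | 7 | 9 |
|---|---|---|---|---|---|
| value in [14] | 0.118 | 0.0169 | 0.00369 | 0.000901 | 0.000225 |
| $2\delta$ | 15.5 | 3.88 | 0.967 | 0.241 | 0.0602 |
| $\min\{\delta\lambda^{-1},\lambda^{-1/2}\}$ | 0.246 | 0.117 | 0.0294 | 0.00734 | 0.00183 |

## 5 Different statistics with close distributions

We show that positive exponents $\kappa$ cannot be avoided when $p\ge1/2$. In this section the constants may also depend on $k$.

**Lemma 5.1.** *Let $k\ge1$. Assume that all partial derivatives of $\Psi$ of order less than $k$, including $\Psi$ itself, vanish at $(1,p)$. Then*
$$\operatorname{dist}\le C\delta\lambda^{-1-k/2}\quad\text{for all }n\ge m.\tag{15}$$

Proof) As a function of $(u,z)$, $F$ is analytic and bounded, and it vanishes to order at least $k$ at $(1,1)$. Every $z$ on the segment from $\zeta$ to $\zeta'$ satisfies $z-1=O(|u-1|)$ and $|z|\le\sqrt\rho$. On this segment we therefore have $F=O(|u-1|^k)$ and $\partial F/\partial z=O(|u-1|^{k-1})$. Hence
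$$F(\zeta)=O(|u-1|^k),\qquad F_1(\zeta')=O(|u-1|^{k-1}).$$

Let $u=e^{i\theta}\in\Omega$. By Lemmas 3.1 and 2.2, $|\zeta|^{-a}\le2|\varphi_a|\le Ce^{-sa}$, and likewise for $\zeta'$. Equation (10) gives
$$|\varphi_n-\varphi_n'|\le Cp^m|\theta|\bigl(N|\theta|^k+|\theta|^{k-1}+\rho^{-N/2}\bigr)e^{-c\lambda\theta^2}.$$
The integral of the right side is at most
$$Cp^m\bigl(N\lambda^{-1-k/2}+\lambda^{-(k+1)/2}+\rho^{-N/2}\lambda^{-1}\bigr)\le C\delta\lambda^{-1-k/2},$$
because $\lambda\le2N$. On the rest of the unit circle, (7) gives the bound $C\delta e^{-c\lambda}$. The lemma follows from (8). ∎

**Lemma 5.2 (special case of Corollary 2.4 in [13]).** *Let $k\ge1$ and $2^{-1/k}\le x<1$. There is a power series $J(w)=\sum_{j\ge0}\beta_jw^j$, with $\beta_0=1$ and $\beta_j\in\{-1,0,1\}$, that has a zero of multiplicity at least $k$ at $x$.*

**Theorem 5.3.** *Prescribe any $d\ge1$ and any positive integers $m_1<\cdots<m_d<m$.*

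1. *If $p\ge1/2$, there is a pair with these data that satisfies (15) with $k=1$.*
2. *If $k\ge1$ and $p^{2k}\ge1/2$, there is a pair with these data and with $g=1$ that satisfies (15). For this fixed pair, $\operatorname{dist}=O(n^{-k/2})$ as $n\to\infty$, with a constant depending on the pair.*

*The sequences may be infinite.*

Proof) If $p\ge1/2$, then $p^r\le\sum_{l>r}p^l$ for all $r\ge0$. The greedy algorithm therefore gives $1\le b_0<b_1<\cdots$ with $\sum_jp^{b_j}=1$. With $\mathbf a=(0)$ we have $\Psi(1,p)=0$, and Lemma 5.1 gives part 1.

Proof of part 2. Apply Lemma 5.2 with $x=p^2$, and set
$$(a_j,b_j):=\begin{cases}(2j,\,2j+1)&\text{if }\beta_j=1,\\(2j,\,2j)&\text{if }\beta_j=0,\\(2j+1,\,2j)&\text{if }\beta_j=-1.\end{cases}\tag{16}$$
Both sequences are strictly increasing, $a_0=0<b_0$, and $g=1$. The $j$-th fraction in (5) equals $\beta_jy^{2j}$. Thus $\Psi(u,y)=J(uy^2)$, and Lemma 5.1 applies. For a fixed pair, both $\delta$ and $\lambda$ have order $n$. ∎

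For $1\le g_0\le\infty$, let $\kappa(p,g_0)$ be the least $\kappa$ such that (3) holds, with one constant $c>0$, for all pairs with $m_1\ge8/q$ and $g\le g_0$ and for all $n\ge m$.

**Theorem 5.4.** *Consider pairs with $m_1=m_1'$.*

1. *Inequality (3) holds with $\kappa=0$ for all pairs if and only if $p<1/2$.*
2. *For $p=1/2$ and pairs with $m_1\ge2$, the least possible $\kappa$ is $1$.*
3. *For all $p$ and $g_0$,*
$$\Bigl\lfloor\frac{\log2}{2\log(1/p)}\Bigr\rfloor\le\kappa(p,g_0)\le\frac9q\log\bigl(12\min\{g_0,1/q\}\bigr).$$
*In particular, for every fixed finite $g_0$, $\kappa(p,g_0)$ has the exact order $1/(1-p)$ as $p\to1$.*

Proof) Fix $m_1$, which may be arbitrarily large. Take the pairs of Theorem 5.3 with $m\to\infty$ and $N=\lfloor p^{m_1-2m}\rfloor$. Then $\lambda\to\infty$ and $\delta^2\le\lambda$, so the minimum in (3) is its first term. Comparison with (15) shows that (3) fails for every $\kappa<k$. The remaining assertions follow from Theorem 4.3. ∎

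**Example 5.5.**

1. Let $p=1/2$ and $m_1\ge2$. Take $\mathbf m=(m_1,\ldots,m_d,m)$ and $\mathbf m'=(m_1,\ldots,m_d,m+1,m+2,\ldots)$. By Theorem 4.3 and Lemma 5.1, their distance has the exact order $\delta\lambda^{-3/2}$.

2. Let $p=0.8688\ldots$ be the positive root of $p^4+p^6=1$. The polynomial
$$(1-w^2-w^3)^2(1-w+w^2)=1-w-w^2+w^4-w^5+w^7+w^8$$
has a double zero at $p^2$. Construction (16), with $d=m_1=1$ and $m=2$, gives
$$\mathbf m=(1,2,5,7,8,10,13,14,16,18),\qquad\mathbf m'=(1,3,4,6,8,11,12,14,17,19).$$
Lemma 5.1 gives $\operatorname{dist}=O(1/n)$. Both variances are $O(n)$. By Chebyshev's inequality, the total variation distance is therefore $O(Tn^{-1/2}+T^{-2})$ for every $T\ge1$, and so it tends to $0$. By contrast, for a fixed truncation the means differ by order $n$, and the total variation distance tends to $1$.

**Remark 5.6.** The condition $m_1\ge2$ in part 3 of Theorem 4.3 is needed. Let $p=1/2$, $m\ge2$ and $\mathbf m=(1,\ldots,m)$, and let $\mathbf m'$ list all positive integers except $m$. Then $\Psi$ is given by (14). Both $U$ and $U'$ agree with $(1-uy)/(1-(1+u)y)$ up to degree $m$ in $y$. For $N\le m$, Lemma 2.1 gives
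$$\varphi_n-\varphi_n'=2^{-n}(u-1)u^{m-2}\bigl(u-1+(1+u)^{N-1}\bigr).$$
By (8), $\operatorname{dist}\le C2^{-m}/N\le C\delta\lambda^{-2}$. Taking $N=m\to\infty$ rules out $\kappa=1$.

**Remark 5.7.** The constants $c$ in parts 3–5 of Theorem 4.3 and the exponent in part 4 come from compactness and are not explicit. We leave two questions open. The first is whether some finite $\kappa$ works for all pairs when $m_1\le p/q$. The second is whether the logarithm in $\kappa(p,\infty)=O(q^{-1}\log(2/q))$ can be removed.
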